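# A short proof of Ventura's spike-sorting bias theorem, with the hypotheses it needs

Claude

*Autonomous unpublished manuscript*

**Ventura showed that assigning each recorded spike to its most probable source biases tuning curve estimates unless spikes can be classified perfectly. The published proof treats two neurons and scalar waveforms, and splits into six arrangements of the decision boundaries. We give a short proof that uses no boundaries and holds for any number of neurons and any waveform space. It covers the hard rules with and without tuning information, both computed from the true model. We read "unbiased" in its usual sense, as correct on average for all tuning curves in the model. The model need only allow one neuron's rate to be lowered toward zero while the others stay fixed, as the model of independent neurons does. Some condition of this kind is necessary: with double exponential waveform noise, the hard rule that uses tuning information is exactly unbiased over a whole interval of rate ratios, although the clusters overlap.**

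spike sorting | tuning curves | misclassification | Bayes rule | rare classes

An extracellular electrode hears several neurons at once, so its spikes must be attributed to their sources before firing rates can be estimated. Ventura (1) asked what attribution errors do to those estimates. Her main result, Theorem 1.1 of ref. 1, is that hard assignments give biased and inconsistent tuning curves unless the waveform distributions are disjoint. It concerns both the usual rule, which sees only the waveform, and the rule that also sees the covariates. Her Theorem 1.2 says that soft assignments that use the covariates are unbiased.

The proof in ref. 1 expresses the expected spike count through distribution functions evaluated at the cluster boundaries, and then matches the coefficients of the mixing proportions. It works out one of six configurations, for two neurons and a scalar waveform. Matching coefficients presupposes that the proportions vary freely and that the coefficients stay fixed. The second condition fails for the rule that sees the covariates, because its boundaries move with them.

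Related questions arise in prevalence estimation. The expected output of a fixed classifier is a linear function of the class probabilities. This identity goes back at least to work on diagnostic tests (2) and underlies the known bias of "classify and count" (3, 4). It is the simplest argument we know for rules that see only the waveform, and we use it unchanged. It does not settle the case of a rule that adapts to the class probabilities. For such rules, Dong et al. (5) bound the bias from above by the prediction error, whereas a lower bound is needed here. It is also well known that the Bayes rule sacrifices rare classes; refs. 6 and 7 give examples.

That last observation is the idea of our proof. Let one neuron become nearly silent. It then loses almost every contest for a waveform that another source could have produced. The events it does win are worth at most a fixed multiple of its own small contribution, so false positives cannot make up the loss. We turn this into one inequality, which completes a short proof for both hard rules. We then show by example that the theorem is false if it is read as a claim about every individual set of tuning curves.

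## 1. Background and Results

### 1.1. Background.

***The recording.*** We use the model of ref. 1. There are $I$ generators, which may be neurons or noise sources. A binary vector $x=(x_1,\dots,x_I)$ lists those active in a time bin. Let $\mathcal X$ be the set of nonzero vectors that can occur, and let $K=|\mathcal X|$. At covariate value $c$, a bin contains an event due to $x$ with probability $p_x(c)$. The waveform $A$ of that event has density $f_x$, whatever the value of $c$. The densities are finite and refer to a common measure on an arbitrary waveform space.

Fix a neuron $i$. Split $\mathcal X$ into $\mathcal X_1=\{x:x_i=1\}$ and $\mathcal X_0=\{x:x_i=0\}$, both assumed nonempty. The neuron's tuning curve, in spikes per bin, is $\lambda(c)=\sum_{x\in\mathcal X_1}p_x(c)$. Put

$$g_1=\max_{x\in\mathcal X_1}f_x,\qquad g_0=\max_{x\in\mathcal X_0}f_x .$$

We call the neuron *isolated* if $g_0g_1=0$ almost everywhere. This says that the waveform reveals with certainty whether the neuron fired. All generators are isolated exactly when the $f_x$ are pairwise disjoint.

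***Sorting rules.*** A rule credits neuron $i$ with $Y=y(A,c)\in[0,1]$ when there is an event, and with $Y=0$ otherwise. Suppressing $c$, write

$$u=\sum_{x\in\mathcal X_1}p_xf_x,\qquad v=\sum_{x\in\mathcal X_0}p_xf_x .$$

Then

$$E(Y\mid c)=\int y\,(u+v),\qquad \lambda(c)=\int u. \tag{1}$$

The three rules of interest are Eqs. 3, 7 and 8 of ref. 1:

$$y=\text{the $i$th entry of }\arg\max_x\ \pi_xf_x(a), \tag{2}$$

$$y=\text{the $i$th entry of }\arg\max_x\ p_x(c)f_x(a), \tag{3}$$

$$y=u/(u+v). \tag{4}$$

Here $\pi_x$ is the overall share of events due to $x$, which is positive for every combination that occurs. Ties are broken in any measurable way, and $0/0=0$. Ref. 1 normalizes the $p_x(c)$ to sum to one, which does not affect these rules. As in the proofs there, the rules are computed from the true model.

A *waveform rule* is any rule of the form $y=h(a)\in[0,1]$. Examples are Eq. 2, its soft version, and any fixed clustering of waveform space.

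***Bias and consistency.*** The bias is $B(c)=E(Y\mid c)-\lambda(c)$. A rule is *biased* for given tuning curves if $B(c)\ne0$ for some $c$. The average of $Y$ over independent trials at $c$ converges to $\lambda(c)+B(c)$. So wherever $B(c)\neq0$, that average is inconsistent for $\lambda(c)$, as is any consistent estimate of $E(Y\mid c)$.

***Letting a neuron fade.*** Independent generators with rates $\lambda_j$ have $p_x=\prod_j\lambda_j^{x_j}(1-\lambda_j)^{1-x_j}$. Generators that never fire together have $p_x=\lambda_j$ when $x$ is the $j$th unit vector. In either model, hold the other rates at fixed values in $(0,1)$ and vary $\lambda=\lambda_i$. Then, up to a positive factor common to all $x$,

$$p_x\propto\begin{cases}\varepsilon\,w_x,&x\in\mathcal X_1,\\ w_x,&x\in\mathcal X_0,\end{cases} \tag{5}$$

with constants $w_x>0$. In the first model $\varepsilon=\lambda/(1-\lambda)$, and in the second $\varepsilon=\lambda$.

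We say that a model *lets neuron $i$ fade* if, for some such $w$ and every $\eta>0$, it contains tuning curves that follow Eq. 5 with $\varepsilon(c)>0$ nonconstant and somewhere below $\eta$. Both models above have this property when the covariate takes at least two values. So does every larger model, including those that allow dependence between neurons.

### 1.2. Results.

When $\lambda(c)>0$, define

$$\omega(c)=\frac1{\lambda(c)}\int_{\{g_0>0\}}u,\qquad m(c)=\min_{x\in\mathcal X_0}\frac{p_x(c)}{\lambda(c)} .$$

Thus $\omega$ is the fraction of the neuron's spikes whose waveforms could have arisen without it, and $m$ is large when the neuron is comparatively quiet.

**Theorem 1.1.** *In any model that lets neuron $i$ fade, each of the hard rules in Eqs. 2 and 3 is unbiased for all tuning curves if and only if the neuron is isolated. In that case neither rule makes any error about the neuron. If the neuron is not isolated, the following hold in every model.*

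*(a) Every waveform rule has bias $B(c)=\sum_xb_xp_x(c)$, with constants $b_x$ that are not all zero. In particular, it is biased whenever the functions $p_x(\cdot)$ are linearly independent.*

*(b) Wherever $\lambda(c)>0$, the rule in Eq. 3 satisfies*

$$1-\omega(c)\ \le\ \frac{E(Y\mid c)}{\lambda(c)}\ \le\ 1-\omega(c)+\delta(m(c)),$$

*where the function $\delta$ depends only on the waveform densities and $\delta(m)\to0$ as $m\to\infty$.*

*(c) Along Eq. 5, every waveform rule is biased at all values of $\varepsilon$ but at most one, and the rule in Eq. 3 is biased at all sufficiently small $\varepsilon$.*

**Theorem 1.2.** *The soft rule in Eq. 4 is unbiased, whatever the tuning curves and waveform densities.*

The informal statement of Theorem 1.1 in ref. 1 places no condition on the tuning curves. Read as a claim about every individual set of curves, it is false, because false positives can cancel misses exactly.

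**Proposition 1.3.** *Let $I=2$ and $\mu>0$, and let*

$$f_{10}(a)=\tfrac12e^{-|a-\mu|},\qquad f_{01}(a)=\tfrac12e^{-|a+\mu|}.$$

*Suppose that joint spikes are absent, or are identified with certainty by a further feature. Neither neuron is isolated. Nevertheless, the rule in Eq. 3 is unbiased for both neurons at every $c$ with*

$$e^{-2\mu}<p_{01}(c)/p_{10}(c)<e^{2\mu}.$$

*If the ratio is a constant in this interval, the rule in Eq. 2 is unbiased as well.*

The $p_x(\cdot)$ can be linearly independent in this example. The coefficient matching of ref. 1 therefore cannot carry over to Eq. 3. In the basic two-neuron case, Theorem 1.1 gives everything that is true for fixed tuning curves and arbitrary overlapping densities.

**Corollary 1.4.** *Fix positive tuning curves $\lambda_1,\lambda_2$ for two generators that never fire together. The rule in Eq. 2 is biased for every pair of overlapping densities if and only if $\lambda_2/\lambda_1$ is nonconstant. The rule in Eq. 3 is biased for every such pair if and only if $\log(\lambda_2/\lambda_1)$ is unbounded.*

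## 2. Discussion

The two hard rules fail for different reasons. A waveform rule has fixed error rates, so its false positives and misses cannot stay in balance as the neuron's rate changes. The rule in Eq. 3 can keep them in balance for a while, but not as the neuron fades. For Gaussian or $t$ densities $\omega=1$, and part (b) says that its expected count becomes a vanishing fraction of the true one.

The proof needs no cluster boundaries, distribution functions or enumeration of configurations. This is why the number of neurons and the dimension of the waveform play no role. Part (a) covers arbitrary waveform rules, a case that ref. 1 considered very likely but left without a general proof. Its argument is the classical one (2–4), and Theorem 1.2 follows from the same cancellation as in ref. 1. Our contributions are the short argument for part (b) and the example showing that a limit is needed there. We know of no earlier complete proof for the rule in Eq. 3.

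We have not studied the additional error that comes from estimating the rules; ref. 8 gives an estimation algorithm. Nor does the theorem exclude correcting sorted counts afterward by inverting known error rates (3, 4), since such corrections use weights outside $[0,1]$.

## 3. Methods

**Proof of Theorem 1.2:** Eq. 4 gives $y(u+v)=u$, so the two integrals in Eq. 1 agree. Q.E.D.

**Proof of Theorem 1.1:** Suppose that the neuron is isolated. For an event due to $x$, almost surely $f_x(A)>0$, while $f_{x'}(A)=0$ for every $x'$ with $x'_i\ne x_i$. Both hard rules therefore return $x_i$. Now suppose that the neuron is not isolated. It suffices to prove (a)–(c), since (c) supplies tuning curves for which each rule is biased.

*(a)* Eq. 1 gives $b_x=\int hf_x-x_i$. If all the $b_x$ vanished, then $0\le h\le1$ would force $h=1$ almost everywhere on $\{g_1>0\}$ and $h=0$ almost everywhere on $\{g_0>0\}$. The neuron would then be isolated.

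*(b)* Where $g_0=0$ we have $v=0$, and $y=1$ if $u>0$. Hence $y(u+v)=u$ there, and Eq. 1 becomes

$$E(Y\mid c)=\lambda(1-\omega)+\int_{\{g_0>0\}}y\,(u+v).$$

Where $y=1$, the largest of the $K$ terms $p_xf_x$ has $x\in\mathcal X_1$, so every term is at most $\lambda g_1$. Summing the terms gives $u+v\le K\lambda g_1$. Taking the largest term from $\mathcal X_0$ gives $mg_0\le g_1$. The last integral therefore lies between $0$ and $\lambda\,\delta(m)$, where

$$\delta(m)=K\int_{\{g_0>0,\ mg_0\le g_1\}}g_1 .$$

As $m\to\infty$, the domain of integration decreases to the empty set. Since $g_1\le\sum_xf_x$ is integrable, $\delta(m)\to0$.

*(c)* Along Eq. 5, the bias in (a) is a positive multiple of

$$\varepsilon\sum_{x\in\mathcal X_1}w_xb_x+\sum_{x\in\mathcal X_0}w_xb_x .$$

We have $b_x\le0$ in the first sum and $b_x\ge0$ in the second. By (a), the sums are not both zero, so the bias vanishes for at most one $\varepsilon$. Also along Eq. 5, $\omega$ is constant, and it is positive because the neuron is not isolated. Since $m\to\infty$ as $\varepsilon\to0$, part (b) gives $E(Y\mid c)<\lambda(c)$ for all small $\varepsilon$. Q.E.D.

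**Proof of Proposition 1.3:** Joint spikes, if there are any, are sorted correctly. Write $p_{01}/p_{10}=e^{2t}$ with $|t|<\mu$. The function $\log(f_{10}/f_{01})$ equals $2a$ on $[-\mu,\mu]$ and is constant on each side of that interval. So Eq. 3 chooses neuron 1 for $a>t$ and neuron 2 for $a<t$. The two kinds of error have probabilities

$$p_{10}\int_{-\infty}^tf_{10}=\tfrac12p_{10}e^{t-\mu},\qquad p_{01}\int_t^\infty f_{01}=\tfrac12p_{10}e^{2t}e^{-t-\mu}.$$

These are equal, so both biases vanish. If $t$ does not depend on $c$, then $\pi_{01}/\pi_{10}=e^{2t}$, and Eq. 2 makes the same assignments. Q.E.D.

**Proof of Corollary 1.4:** Each event goes to exactly one neuron, so the two neurons have opposite biases and we may examine either. If $\lambda_2/\lambda_1$ is nonconstant, the two curves are linearly independent, and Theorem 1.1(a) applies. If its logarithm is unbounded, then $m(c)$ is unbounded for one of the neurons. That neuron's $\omega$ is a positive constant, and Theorem 1.1(b) applies. Both converses follow from Proposition 1.3 with $\mu$ large enough. Q.E.D.

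---

1. Ventura V (2009) Traditional waveform based spike sorting yields biased rate code estimates. *Proc Natl Acad Sci USA* 106:6921–6926.
2. Gart JJ, Buck AA (1966) Comparison of a screening test and a reference test in epidemiologic studies. II. A probabilistic model for the comparison of diagnostic tests. *Am J Epidemiol* 83:593–602.
3. Forman G (2008) Quantifying counts and costs via classification. *Data Min Knowl Discov* 17:164–206.
4. Tasche D (2016) Does quantification without adjustments work? arXiv:1602.08780.
5. Dong E, Schein A, Wang Y, Garg N (2024) Addressing discretization-induced bias in demographic prediction. arXiv:2405.16762.
6. Hu B-G (2011) What are the differences between Bayesian classifiers and mutual-information classifiers? arXiv:1105.0051.
7. Evans M, Jang GH (2011) Inferences from prior-based loss functions. arXiv:1104.3258.
8. Ventura V (2009) Automatic spike sorting using tuning information. *Neural Comput* 21:2466–2501.
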